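# How Smooth Can Each Stage of Boosting Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call the largest factor by which a distribution overweights an example its *skew*. Servedio's `SmoothBoost` reaches error $\kappa$ with skew at most $1/\kappa$, and he showed that every booster needs skew $\Omega(1/\kappa)$ at least once. We determine how much skew is needed at every stage. Our results concern worst-case training error, an adversarial weak learner with a fixed, known advantage $\gamma$, and final hypotheses which are arbitrary functions of the weak hypotheses.

For any schedule $\sigma_1,\dots,\sigma_T$ of skew budgets, we show that the optimal error is $\exp(-E\pm O(\sqrt T\log T))$, where $E$ is the value of an explicit path problem in the plane. One algorithm attains this bound for all schedules. As a consequence we find, for each $0\le a<1$ and with the exact leading constant as $\kappa\to0$, how many calls of skew above $\kappa^{-a}$ are necessary. A single schedule attains all of these minima at once. For small $\gamma$, the calls of skew $\Omega(1/\kappa)$ alone must number about a quarter of an entire optimal run, however many smoother calls are made.

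## 1 Introduction

A booster which multiplies the weight of some examples by $\sigma$ may also multiply the noise rate seen by its weak learner by $\sigma$. If it obtains examples by rejection sampling, it pays $\sigma$ draws for each one. It is therefore natural to keep this factor, which we call the *skew*, as small as possible.

Servedio [17] based his algorithms for learning with malicious noise on this idea. His booster `SmoothBoost` reaches error $\kappa$ with skew at most $1/\kappa$, and he proved that no booster can keep the skew below $1/(64\kappa)$ throughout its run. This settles the order of the *largest* skew. It leaves open the possibility that a booster could be far smoother in all but a few stages.

In this paper we determine how much improvement of this kind is possible. As in [17], nothing is assumed about the weak learner except its advantage $\gamma$, and error is measured on the sample. The final hypothesis may combine the weak hypotheses in any way.

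### 1.1 Boosting on a Budget

The following example illustrates the question. With no restriction on skew, error $\kappa$ takes about
$$T_0=\frac{2\ln(1/\kappa)}{-\ln(1-4\gamma^2)}$$
stages [6, 7]. Suppose that calls of skew at most $\kappa^{-1/2}$ are free and all other calls are expensive. The known bounds put the necessary number of expensive calls somewhere between $1$ and $T_0$. We show that for small $\gamma$, as $\kappa\to0$, the answer is about $0.73\,T_0$. Order matters as well: if the free calls must come last, the answer is $(1-o(1))T_0$.

In general, suppose that stage $t$ may have skew at most $\sigma_t$. In Section 2 we associate with each schedule $\sigma=(\sigma_1,\dots,\sigma_T)$ a number $E(\sigma)$, which can be as large as $\Theta(T)$. For fixed $\gamma$ we prove that every booster obeying the schedule can be forced to have error at least $\exp(-E(\sigma)-O(\sqrt T))$.

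In Section 3 we give an algorithm, `WagerBoost`, whose error is at most $\exp(-E(\sigma)+O(\sqrt T\log T))$. It is told each budget only when that stage begins, and it needs neither $T$ nor a target error.

### 1.2 The Optimal Smoothness Profile

In Section 4 we use these bounds to count skewed calls. Fix $\gamma$ and $0\le a<1$. As $\kappa\to0$, every booster needs $(c(a)-o(1))\ln(1/\kappa)$ calls of skew above $\kappa^{-a}$ in the worst case, for an explicit constant
$$c(a)=\frac{(1+\sqrt{1-a})^2}{8\gamma^2}\,\bigl(1+O(\gamma^2)\bigr).$$
This holds even if the booster chooses its skews adaptively and makes any number of smoother calls. One schedule meets the bounds for all $a$ simultaneously, in $(1+o(1))T_0$ stages.

At the top of the range we strengthen Servedio's lower bound directly. For $\gamma\le1/4$ and $\kappa\le1/16$, every booster needs $\Omega(\log(1/\kappa)/\gamma^2)$ calls of skew above $1/(16\kappa)$.

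## 2 A Lower Bound for Every Schedule

### 2.1 Preliminaries

Let $S=\langle x^1,y_1\rangle,\dots,\langle x^m,y_m\rangle$ be a sample with labels in $\{-1,1\}$. The *mass* of a subset of $S$ is its size divided by $m$. The *error* of a hypothesis is the mass of the examples it misclassifies. The *skew* of a distribution $\mathcal D$ over $S$ is $m\cdot\max_j\mathcal D(j)$.

Fix $0<\gamma<1/2$. A hypothesis $h$ with values in $[-1,1]$ has *advantage* $\gamma$ under $\mathcal D$ if $\sum_j\mathcal D(j)y_jh(x^j)\ge2\gamma$. A *weak learner* answers each distribution with such a hypothesis. Its answers may depend on the earlier calls.

A *booster* sees $S$ and $\gamma$, adaptively submits distributions $\mathcal D_1,\dots,\mathcal D_T$, and receives $h_1,\dots,h_T$. It outputs
$$H(x)=g(h_1(x),\dots,h_T(x)),$$
where $g$ is any function, chosen at the end of the run. (Some restriction on $H$ is needed, since otherwise the booster could output a table of the labels.) The booster *obeys* the schedule $\sigma\in[1,\infty]^T$ if each $\mathcal D_t$ has skew at most $\sigma_t$. Our lower bounds hold for every individual run, so they also apply to randomized boosters.

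Constants in asymptotic notation may depend on $\gamma$ unless we say otherwise. We write
$$p=\tfrac12+\gamma,\qquad q=\tfrac12-\gamma,\qquad \alpha=\ln(p/q),$$
and for $0\le\mu\le1$,
$$Z(\mu)=p^{1-\mu}q^\mu+q^{1-\mu}p^\mu=\cosh(\mu\alpha)-2\gamma\sinh(\mu\alpha),\qquad \rho(\mu)=-\ln Z(\mu).$$
The function $\rho$ is concave and symmetric about $1/2$. It satisfies $\rho(0)=0$ and $\rho'(0)=2\gamma\alpha$, so $|\rho'|\le\alpha$. Its maximum is $\rho(1/2)=-\frac12\ln(1-4\gamma^2)$.

### 2.2 The Exponent of a Schedule

Let
$$\mathcal K=\{(a^+,a^-)\in\mathbb R^2:\ (1-\mu)a^++\mu a^-\ge\rho(\mu)\ \text{ for all }\mu\in[0,1]\}.$$
This set is closed, convex, symmetric in its two coordinates, and contained in the nonnegative quadrant. Increasing a coordinate of a point of $\mathcal K$ gives another point of $\mathcal K$.

**Definition 1.** A *path* for the schedule $\sigma$ is a coordinatewise nondecreasing sequence of points $w_t=(w_t^+,w_t^-)$, $0\le t\le T$, with $w_0=(0,0)$. Each step $t$ is designated as one of two kinds:

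- a *paid* step, which requires $w_t-w_{t-1}\in\mathcal K$;
- a *blocked* step, which requires $\|w_t\|_\infty\ge\ln\sigma_t$.

The *exponent* $E(\sigma)$ is the least value of $\|w_T\|_\infty$ over all paths.

Paying $(\rho(1/2),\rho(1/2))$ at each step shows that $E(\sigma)\le T\rho(1/2)$. The minimum is attained by compactness.

The definition can be understood as follows. The weak learner tries to maintain a set of positive examples and a set of negative examples, of masses about $e^{-w_t^+}$ and $e^{-w_t^-}$, which its hypotheses have not told apart. In a paid step it supplies advantage $\gamma$ on both sets, and they shrink. In a blocked step one of the sets is too small for the booster to give it much weight, so the weak learner can misclassify all of it and reveal nothing.

Let $P^+$ and $P^-$ be the distributions on $\{-1,1\}$ which give the value $1$ probability $p$ and $q$ respectively.

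**Lemma 1.** *If $(a^+,a^-)\in\mathcal K$, then for some $\mu\in[0,1]$ the distribution $Q_\mu=(P^+)^{1-\mu}(P^-)^\mu/Z(\mu)$ satisfies $\mathrm{KL}(Q_\mu\|P^y)\le a^y$ for both signs $y$.*

*Proof.* Expanding the definition of $Q_\mu$ gives
$$(1-\mu)\,\mathrm{KL}(Q_\mu\|P^+)+\mu\,\mathrm{KL}(Q_\mu\|P^-)=\rho(\mu).$$
Hence at every $\mu$ at least one of the two desired inequalities holds. Each holds on a closed set. The one for $y=+$ holds at $\mu=0$, and the one for $y=-$ holds at $\mu=1$. Since $[0,1]$ is connected, the two sets intersect. □

### 2.3 The Lower Bound

**Theorem 1.** *Let $w$ be a path for $\sigma$ with $n$ paid steps. There are a sample and a weak learner with $\{-1,1\}$-valued hypotheses against which every booster obeying $\sigma$ has error at least*
$$\frac q{16}\exp\bigl(-\|w_T\|_\infty-4\alpha\sqrt n\bigr).$$
*In particular, error $\frac q{16}\exp(-E(\sigma)-4\alpha\sqrt T)$ can be forced.*

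*Proof.* Let $I$ be the set of paid steps. For $i\in I$, let $R_i$ be the distribution which Lemma 1 gives for $w_i-w_{i-1}$. Let $R$ be the product of the $R_i$ on $\{-1,1\}^I$. We also write $P^y$ for the product of copies of $P^y$. For $v\in\{-1,1\}^I$ put
$$\ell_t^y(v)=\sum_{i\in I,\ i\le t}\ln\frac{R_i(v_i)}{P^y(v_i)},\qquad k_t^y=\mathbf E_R[\ell_t^y],\qquad \Delta=2\alpha\sqrt n .$$
By Lemma 1, $w_t^y-k_t^y$ is nonnegative and nondecreasing in $t$. Therefore
$$\beta_t^y=q\exp(k_t^y-w_t^y-\Delta)$$
lies in $(0,1)$ and is nonincreasing in $t$.

Call $v$ *typical* if $|\ell_t^y(v)-k_t^y|\le\Delta$ for all $t$ and both $y$. Under $R$ the terms of $\ell_t^y$ are independent. Each takes two values which differ by at most $2\alpha$, so each has variance at most $\alpha^2$. Kolmogorov's maximal inequality, applied once for each $y$, gives
$$R(v\text{ is typical})\ge1/2. \tag{1}$$

*The sample.* The sample consists of all points
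$$x=(y,u,\omega)\in\{-1,1\}\times\{1,\dots,U\}\times\mathbb Z_N^I,$$
and the label of $x$ is $y$. Fix a function $\chi:\mathbb Z_N\to\{-1,1\}$ which equals $1$ on exactly $\lceil pN\rceil$ residues.

Choose $N$ so large that, for uniform $\omega$, the probability that $(y\chi(\omega_i))_{i\in I}=v$ is within a factor 2 of $P^y(v)$ for all $y$ and $v$. Choose $U\ge\max_y1/\beta_T^y$. The fraction of values $u$ with $u\le\beta_t^yU$ then lies between $\beta_t^y/2$ and $\beta_t^y$.

*Paid stages.* For $t\in I$ the weak learner returns
$$h_t(x)=y\,\chi(\omega_t+z_t)$$
for a suitable shift $z_t\in\mathbb Z_N$. Averaged over all shifts, the $\mathcal D_t$-weight of the misclassified examples is $1-\lceil pN\rceil/N\le q$. So some shift gives advantage $\gamma$, whatever the skew of $\mathcal D_t$.

Write $v(x)=(h_t(x))_{t\in I}$. In any run the shifts are constants, so they do not affect the joint distribution of $(y,u,v(x))$ for a uniform example $x$.

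*Blocked stages.* For $t\notin I$, choose a sign $s_t$ with $w_t^{s_t}\ge\ln\sigma_t$, and let
$$A_t=\{x:\ y=s_t,\ \ \ell_t^{y}(v(x))\ge k_t^{y}-\Delta,\ \ u\le\beta_t^{y}U\}.$$
This set depends only on hypotheses which have already been returned. The weak learner returns the hypothesis which is wrong on $A_t$ and correct elsewhere.

Since $\mathbf E_{P^y}[e^{\ell_t^y}]=1$, Markov's inequality gives $P^y(\ell_t^y\ge k_t^y-\Delta)\le e^{\Delta-k_t^y}$. Taking $y=s_t$, the mass of $A_t$ is at most
$$\tfrac12\cdot2e^{\Delta-k_t^y}\cdot\beta_t^y=qe^{-w_t^y}\le q/\sigma_t .$$
Thus $h_t$ has advantage $\gamma$ under *every* distribution of skew at most $\sigma_t$. On calls not covered by the construction, the weak learner simply returns the labels.

*The error.* For typical $v$ and each sign $y$, let $C(y,v)$ be the set of examples with label $y$, with $v(x)=v$, and with $u\le\beta_T^yU$. Consider a blocked stage $t$. We have $C(s_t,v)\subseteq A_t$, so $h_t=-s_t$ on $C(s_t,v)$. On $C(-s_t,v)$ the hypothesis $h_t$ is correct, so it equals $-s_t$ there too.

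Hence $(h_1,\dots,h_T)$ is constant on $C(+,v)\cup C(-,v)$, and $H$ misclassifies all of one of these two sets. The mass of $C(y,v)$ is at least
$$\frac12\cdot\frac{P^y(v)}2\cdot\frac{\beta_T^y}2=\frac q8R(v)\,e^{k_T^y-\ell_T^y(v)-w_T^y-\Delta}\ \ge\ \frac q8R(v)\,e^{-\|w_T\|_\infty-2\Delta}.$$
Summing over typical $v$ and using (1) proves the theorem. □

## 3 A Matching Boosting Algorithm

### 3.1 The WagerBoost Algorithm

The algorithm appears in Figure 1. For each point $x$ and each candidate label $y$, it keeps a gambler who bets that the weak hypotheses will not favor $y$ at $x$ by as much as was promised. The gambler's wealth $W(x,y)$ is divided among accounts $\phi(x,y,\mu)$, and larger values of $\mu$ correspond to bolder bets. The algorithm predicts the label whose gambler has done worse.

An example receives weight according to the amount staked against its true label. A point sits out any stage in which one of its gamblers is too rich for the budget. We write
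$$b(\mu)=\frac{\sinh(\mu\alpha)}{Z(\mu)},\qquad B=\max_{0\le\mu\le1}b(\mu).$$

> **Input:** advantage $\gamma$, sample $S$, weak learner, and budgets $\sigma_1,\sigma_2,\dots$ revealed one at a time.
>
> Start with $W(x,y)=1$ for all $x$ and $y$. For $t=1,2,\dots$:
>
> 1. If $t=k^2$ for an integer $k$, replace the accounts by $\phi(x,y,\mu)=W(x,y)/(k+1)$ for $\mu\in\{0,\frac1k,\dots,1\}$.
> 2. Call $x$ *active* if $1+B\max_yW(x,y)\le\sigma_t$.
> 3. Set $M_t(j)=1+\sum_\mu b(\mu)\phi(x^j,y_j,\mu)$ if $x^j$ is active, and $M_t(j)=1$ otherwise.
> 4. Submit the distribution $\mathcal D_t$ proportional to $M_t$ and receive $h_t$.
> 5. For active $x$, multiply each $\phi(x,y,\mu)$ by $\exp(\rho(\mu)-\mu\alpha yh_t(x))$, and set $W(x,y)=\sum_\mu\phi(x,y,\mu)$.
> 6. Let $H_t(x)$ be the label $y$ with the smaller $W(x,y)$, choosing $1$ in a tie.

**Fig. 1.** The `WagerBoost` algorithm.

The accounts of $x$ depend only on the budgets and on $h_1(x),\dots,h_t(x)$. Thus $H_t$ has the required form, and it can be evaluated at any point with $O(t^{3/2})$ operations on real numbers. During boosting, accounts need to be stored only for the sample points.

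### 3.2 Proof of Correctness

Let $W_t$ denote the wealth after stage $t$.

**Lemma 2.** *Each $\mathcal D_t$ has skew at most $\sigma_t$.*

*Proof.* Lines 2 and 3 give $1\le M_t(j)\le\sigma_t$ for all $j$. □

**Theorem 2.** *For every sample, every weak learner with $[-1,1]$-valued hypotheses, every schedule and every $T\ge2$, the error of $H_T$ is at most*
$$\exp\bigl(-E(\sigma_1,\dots,\sigma_T)+O(\sqrt T\log T)\bigr).$$
*The implied constant depends only on $\gamma$.*

The theorem follows from two lemmas. The first says that betting against the true labels earns little on average. The second says that at every point one of the two gamblers becomes rich.

**Lemma 3.** $\frac1m\sum_jW_T(x^j,y_j)\le T+1$.

**Lemma 4.** *For every $x$, $\ \max_y\ln W_T(x,y)\ge E(\sigma_1,\dots,\sigma_T)-O(\sqrt T\log T)$.*

If $H_T$ misclassifies $x^j$, then $W_T(x^j,y_j)=\max_yW_T(x^j,y)$. Markov's inequality and the two lemmas therefore give Theorem 2.

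**Proof of Lemma 3.** For $\xi\in[-1,1]$, convexity gives $e^{-\mu\alpha\xi}\le\cosh(\mu\alpha)-\xi\sinh(\mu\alpha)$. Dividing by $Z(\mu)$ yields
$$e^{\rho(\mu)-\mu\alpha\xi}\le1-b(\mu)(\xi-2\gamma).$$
Put $\xi_j=y_jh_t(x^j)$. In stage $t$ the sum $\sum_jW(x^j,y_j)$ increases by at most
$$-\sum_j(M_t(j)-1)(\xi_j-2\gamma)\ \le\ \sum_j(\xi_j-2\gamma)\ \le\ m.$$
The first inequality holds because $h_t$ has advantage $\gamma$ under $\mathcal D_t$. The sum starts at $m$, so the lemma follows. □

**Proof of Lemma 4.** Fix $x$. We build a path which nearly follows the logarithms of its two wealths.

Let block $k$ consist of the stages $t\le T$ with $k^2\le t<(k+1)^2$. There are at most $\sqrt T$ blocks. Suppose that $x$ is active in $n_k\le3k$ stages of block $k$, and let $S_k$ be the sum of $h_t(x)$ over those stages. Put
$$F_k^y(\mu)=n_k\rho(\mu)-\mu\alpha yS_k,\qquad g_k^y=\max_{0\le\mu\le1}F_k^y(\mu)\ \ge0 .$$
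During block $k$, the wealth $W(x,y)$ is multiplied by the average of $\exp F_k^y(\mu)$ over $\mu\in\{0,\frac1k,\dots,1\}$. Since $|(F_k^y)'|\le2\alpha n_k\le6\alpha k$,
$$g_k^y-6\alpha-\ln(k+1)\ \le\ \text{increase of }\ln W(x,y)\text{ over block }k\ \le\ g_k^y. \tag{2}$$
An active stage raises $\ln W(x,y)$ by at most $2\alpha$. So at any time within a block, $\ln W(x,y)$ exceeds its value at the start of the block by at most $6\alpha\sqrt T$.

By the symmetry of $\rho$, every $\mu\in[0,1]$ satisfies
$$(1-\mu)g_k^++\mu g_k^-\ \ge\ (1-\mu)F_k^+(\mu)+\mu F_k^-(1-\mu)=n_k\rho(\mu).$$
Thus $(g_k^+,g_k^-)/n_k\in\mathcal K$ whenever $n_k>0$. If $n_k=0$ then $g_k^+=g_k^-=0$.

Let $k(i)$ be the block containing stage $i$. Set $w_0=(0,0)$, and for $t\ge1$ define
$$w_t^y=\ln(1+B)+6\alpha\sqrt T+\sum_{i\le t,\ x\text{ active at }i}\frac{g_{k(i)}^y}{n_{k(i)}} .$$
Every stage in which $x$ is active is a valid paid step. If $x$ is inactive at stage $t$, then the upper bound in (2) and the remark after it give
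$$w_t^y\ge\ln(1+B)+\max\{0,\ln W_{t-1}(x,y)\}.$$
Line 2 gives $\sigma_t<1+B\max_yW_{t-1}(x,y)$. Hence $\|w_t\|_\infty\ge\ln\sigma_t$, and $t$ is a valid blocked step.

So $w$ is a path for the schedule. The lower bound in (2) now gives
$$E(\sigma_1,\dots,\sigma_T)\le\|w_T\|_\infty\le\max_y\ln W_T(x,y)+O(\sqrt T\log T).\qquad\square$$

## 4 The Optimal Smoothness Profile

### 4.1 Monotone Schedules

For monotone schedules the path problem can be solved explicitly. For $s,n\ge0$ define
$$G(s,n)=\max_{0\le\mu\le1}\bigl(\mu s+n\rho(\mu)\bigr).$$

**Lemma 5.** *The least $\infty$-norm reachable from $(0,s)$ in $n$ paid steps is $G(s,n)$.*

*Proof.* The case $n=0$ is clear. For $n\ge1$, recall that $\mathcal K$ is convex and closed under increasing coordinates. So a point of norm at most $L$ is reachable exactly when $(L,L-s)/n\in\mathcal K$. This condition says that $L\ge\mu s+n\rho(\mu)$ for all $\mu$. □

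**Theorem 3.** *Put $\sigma_0=\sigma_{T+1}=1$.*

1. *If $\sigma_1\le\dots\le\sigma_T$, then $E(\sigma)=\min_{0\le t\le T}G(\ln\sigma_t,T-t)$.*
2. *If $\sigma_1\ge\dots\ge\sigma_T$, then $E(\sigma)=\min_{0\le t\le T}\max\{t\rho(1/2),\ \ln\sigma_{t+1}\}$.*
3. *Among all orderings of the same budgets, the nondecreasing one has the largest exponent.*

*Proof.* For part 1, take any path and let $t$ be its last blocked step, or $0$ if there is none. Up to exchanging coordinates, $w_t\ge(0,\ln\sigma_t)$. Lemma 5 then gives $\|w_T\|_\infty\ge G(\ln\sigma_t,T-t)$.

Conversely, fix $t$ with $\sigma_t$ finite. Include a jump of $(0,\ln\sigma_t)$ in the first step, block the $t$ steps with the smallest budgets, and pay for the others as in Lemma 5. This path has final norm $G(\ln\sigma_t,T-t)$. It is available for every ordering of the budgets, which also proves part 3.

For part 2, let $t+1$ be the first blocked step of a path, with $t=T$ if there is none. The constraint for $\mu=1/2$ shows that the coordinates of $w_t$ average at least $t\rho(1/2)$. Also $\|w_T\|_\infty\ge\ln\sigma_{t+1}$. Conversely, a path may pay $(\rho(1/2),\rho(1/2))$ for $t$ steps, raise its norm to $\ln\sigma_{t+1}$ if necessary, and block all remaining steps. □

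We give three examples.

*Constant budgets.* If every budget equals $\sigma_1$, then $E=\min\{\ln\sigma_1,\,T\rho(1/2)\}$. At this scale the known limits on skew and on the number of stages are the only obstacles.

*Smooth calls made last.* Suppose that $n$ unrestricted calls are followed by any number of calls of skew at most $\kappa^{-a}$, where $a<1$ is fixed. The path in part 2 has $n$ paid steps and final norm at most $\max\{n\rho(1/2),\,a\ln(1/\kappa)\}$. By Theorem 1, error $\kappa$ requires $n\ge(1-o(1))T_0$.

*Geometric budgets.* Let $\ln\sigma_t=t\rho(\lambda)/\lambda$ for a fixed $\lambda\in[1/2,1)$. Then $E=T\rho(\lambda)+O(1)$. Taking $\mu=\lambda$ in part 1 gives $E\ge T\rho(\lambda)$. For the reverse inequality, note that $\mu=\lambda$ is the maximizer at the real $t\in[0,T]$ satisfying $t\rho(\lambda)/\lambda+(T-t)\rho'(\lambda)=0$, and rounding $t$ costs $O(1)$. In particular, geometric budgets permit the unrestricted rate $\rho(1/2)$ only if the final budget is at least $\kappa^{-2+o(1)}$, where $\kappa$ is the final error.

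### 4.2 Counting the Skewed Calls

We next allow the booster to decide adaptively which calls will be skewed.

**Lemma 6.** *For each $s\ge0$ and each integer $n\ge0$ there are a sample and a weak learner with the following property. Every run, of any length, with at most $n$ calls of skew above $e^s$ ends with error at least*
$$\frac q{16}\exp\bigl(-G(s,n)-4\alpha\sqrt n\bigr).$$

*Proof.* Consider the schedule $(e^s,\infty,\dots,\infty)$ of length $n+1$. Take the path which blocks its first step at $(0,s)$ and then follows Lemma 5, and apply the construction of Theorem 1.

The hypothesis $h_1$ is fixed in advance and has advantage $\gamma$ under every distribution of skew at most $e^s$. Return it on every such call. Answer the other calls with the paid-stage hypotheses, in order, and fix any unused shifts arbitrarily. The final hypothesis is a function of $h_1,\dots,h_{n+1}$, so the error bound of Theorem 1 applies. □

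For $0\le a<1$ define
$$c(a)=\min_{0<\mu<1}\frac{1-a\mu}{\rho(\mu)}.$$

**Theorem 4.** *Fix $\gamma$, write $L=\ln(1/\kappa)$, and let $\kappa\to0$.*

1. *For each fixed $a\in[0,1)$ there are a sample and a weak learner on which every run reaching error at most $\kappa$ has at least $c(a)L-O(\sqrt L)$ calls of skew above $\kappa^{-a}$.*
2. *There is a schedule, depending only on $\gamma$ and $\kappa$, under which* `WagerBoost` *reaches error at most $\kappa$ in $(1+o(1))T_0$ stages, all of skew at most $\kappa^{-1-o(1)}$. For every fixed $a\in[0,1)$, at most $(c(a)+o(1))L$ of these stages have skew above $\kappa^{-a}$.*

*Proof.* For part 1, take $s=aL$. Let $n$ be the least integer for which the bound in Lemma 6 is at most $\kappa$. For small $\kappa$ we have $n\ge1$. Applying the lemma with $n-1$ shows that a successful run needs at least $n$ calls of skew above $\kappa^{-a}$. By the choice of $n$, some $\mu\in[0,1]$ satisfies
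$$(1-a\mu)L\le n\rho(\mu)+4\alpha\sqrt n+\ln(16/q).$$
Since $\rho(\mu)\le(1-a\mu)/c(a)$ and $1-a\mu\ge1-a$, we obtain
$$L\le\frac n{c(a)}+\frac{4\alpha\sqrt n+\ln(16/q)}{1-a}.$$
This implies $n\ge c(a)L-O(\sqrt L)$.

For part 2, put $L'=L+L^{2/3}$ and $T=\lceil L'/\rho(1/2)\rceil$. Let $\ln\sigma_t$ be the least $s\ge0$ with $G(s,T-t)\ge L'$. This schedule is nondecreasing, with $\sigma_0=1$ and $\sigma_T=e^{L'}$. Theorem 3 gives $E(\sigma)\ge L'$. By Theorem 2 the error is at most $\exp(-L'+O(\sqrt L\log L))$, which is at most $\kappa$ for small $\kappa$.

Now fix $a$ and let $\mu$ attain the minimum defining $c(a)$. If $\sigma_t>\kappa^{-a}$, then $G(aL,T-t)<L'$. Hence $\mu aL+(T-t)\rho(\mu)<L'$, that is,
$$T-t<c(a)L+L^{2/3}/\rho(\mu).$$
This holds for at most $(c(a)+o(1))L$ values of $t$. □

To evaluate $c(a)$ for small $\gamma$, note that $-\rho''(\mu)$ is $\alpha^2$ times the variance of $Q_\mu$, and this variance lies in $[1-4\gamma^2,1]$. Hence $\rho(\mu)=8\gamma^2\mu(1-\mu)(1+O(\gamma^2))$ as $\gamma\to0$, uniformly in $\mu$. Also
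$$\min_{0<\mu<1}\frac{1-a\mu}{\mu(1-\mu)}=\min_{0<\mu<1}\Bigl(\frac1\mu+\frac{1-a}{1-\mu}\Bigr)=\bigl(1+\sqrt{1-a}\bigr)^2 .$$
This gives the formula of Section 1.2. Since $T_0=c(0)L$, the calls of skew above $\kappa^{-a}$ make up about a fraction $(1+\sqrt{1-a})^2/4$ of an optimal run. At $a=1/2$ this fraction is $0.728\ldots$

### 4.3 Many Calls Are Maximally Skewed

Theorem 4 stops short of skew $\Omega(1/\kappa)$. A direct analysis of the same weak learner covers this endpoint.

**Theorem 5.** *Let $\kappa\le1/8$. There are a sample, a subset $A$ of mass at most $4\kappa$, and a weak learner with the following property. In every run reaching error at most $\kappa$, the number $n$ of calls with $\mathcal D_t(A)>q$ satisfies*
$$2\gamma\alpha n+2\alpha\sqrt n>\ln\frac1{8\kappa}. \tag{3}$$
*Each of these calls has skew above $q/(4\kappa)$.*

*Proof.* Let $n_0$ be the largest nonnegative integer violating (3). Use the sample of Theorem 1 with $n_0$ coordinates $\omega_i$ and with $U$ large. Let $A$ be a set of negative examples, defined by a condition on $u$, of mass $\beta\in[3\kappa,4\kappa]$. Let $h_0$ be wrong on $A$ and correct elsewhere.

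The weak learner returns $h_0$ whenever $\mathcal D_t(A)\le q$. It answers the first $n_0$ other calls with paid-stage hypotheses. Suppose that a run has at most $n_0$ such calls. Then $H$ is a function of $h_0(x)$ and $v(x)\in\{-1,1\}^{n_0}$.

The hypothesis $h_0$ equals $1$ both on $A$ and on the positive examples. The examples with pattern $v$ have mass at least $\beta P^-(v)/2$ within $A$, and at least $P^+(v)/4$ among the positives. So the error is at least
$$\sum_v\min\{\beta P^-(v)/2,\ P^+(v)/4\}.$$

Under $P^-$, the quantity $\ln(P^-(v)/P^+(v))$ has mean $2\gamma\alpha n_0$ and variance at most $\alpha^2n_0$. By Chebyshev's inequality and the choice of $n_0$, it is at most $\ln(1/(8\kappa))\le\ln(1/(2\beta))$ with probability at least $3/4$. For such $v$ the first term attains the minimum. The error is therefore at least $3\beta/8>\kappa$. □

For $\gamma\le1/4$ we have $\alpha\le5\gamma$ and $q\ge1/4$. If also $\kappa\le1/16$, Theorem 5 gives $\Omega(\log(1/\kappa)/\gamma^2)$ calls of skew above $1/(16\kappa)$, with an absolute constant. The sum of the skews, which governs the cost of rejection sampling, is then
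$$\Omega\!\left(\frac{\log(1/\kappa)}{\kappa\gamma^2}\right).$$
The booster of Barak, Hardt and Kale [1] matches this sum up to a constant factor.

For fixed $\gamma$, inequality (3) gives $n\ge(1-o(1))\ln(1/\kappa)/(2\gamma\alpha)$. This constant is optimal by Theorem 4, because concavity of $\rho$ implies $c(a)\to1/|\rho'(1)|=1/(2\gamma\alpha)$ as $a\to1$. For small $\gamma$ the bound is about $T_0/4$.

## 5 Comparison with Earlier Work

Smooth boosting is closely related to Impagliazzo's hard-core construction [11], as Klivans and Servedio observed [13]. Its optimality has been studied mainly through two separate quantities, the largest skew and the total number of stages.

The largest skew is treated by Servedio [17] and Gavinsky [8], and Holenstein [10] obtained the optimal constant in the hard-core setting. Freund [6] determined the number of stages needed without any smoothness requirement. Lu, Tsai and Wu [15] proved a corresponding query lower bound for black-box hard-core proofs. Bshouty and Gavinsky [4] made the distributions of `AdaBoost` polynomially smooth. Barak, Hardt and Kale [1] achieved skew $1/\kappa$ in $O(\log(1/\kappa)/\gamma^2)$ stages, the combination asked for in [17]. Blanc, Hayderi, Koch and Tan [3] recently proved a nearly tight lower bound on a third quantity, the sample overhead of smooth boosting. These results do not say how many calls must be skewed or when those calls should occur.

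Several of our tools are known.

- The set $\mathcal K$ is bounded by the classical trade-off curve between the two error exponents of a hypothesis test [2, 9].
- Our paid stages are a deterministic form of the biased-coin weak learner used by Freund [6].
- Our blocked stages make a small set of examples imitate the opposite class, in the spirit of the Kearns–Li bound [12] on which Servedio's argument rests.
- The accounts of `WagerBoost` use the exponential updates of `AdaBoost` [7], and Lemma 3 is a potential argument in the style of drifting games [16].
- Dividing wealth among constant betting strategies is the idea behind Cover's universal portfolio [5]. Withdrawing some points from later stages resembles the freezing used in martingale boosting [14].

What we add is the path problem, together with the proof that it governs both the weak learner and the booster for every schedule.

## 6 Conclusions and Further Work

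For fixed $\gamma$, Theorems 1 and 2 determine the logarithm of the optimal worst-case error under any skew schedule, up to $O(\sqrt T\log T)$. They show that the early stages of boosting can be polynomially smoother than the $1/\kappa$ guarantee of `SmoothBoost`, at no first-order cost in speed. Theorem 5 shows that a constant fraction of an optimal run cannot be improved by more than a constant factor.

Several questions remain. The error term in Theorem 2 depends on $\gamma$, and a version which is uniform as $\gamma\to0$ would be useful. Our hard samples are exponentially large in the number of paid steps, so smaller samples may allow better schedules. Finally, `WagerBoost` does not output a thresholded sum of its weak hypotheses, which the application to linear threshold functions in [17] requires. Our lower bounds apply to such sums, but we do not know the optimal exponent for them under a general schedule.

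## References

1. B. Barak, M. Hardt and S. Kale. The uniform hardcore lemma via approximate Bregman projections. *Proc. SODA*, 2009.
2. R. Blahut. Hypothesis testing and information theory. *IEEE Trans. Inf. Theory* **20**, 1974.
3. G. Blanc, A. Hayderi, C. Koch and L.-Y. Tan. The sample complexity of smooth boosting and the tightness of the hardcore theorem. arXiv:2409.11597, 2024.
4. N. Bshouty and D. Gavinsky. On boosting with polynomially bounded distributions. *J. Mach. Learn. Res.* **3**, 2002.
5. T. Cover. Universal portfolios. *Mathematical Finance* **1**, 1991.
6. Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation* **121**, 1995.
7. Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.* **55**, 1997.
8. D. Gavinsky. Optimally-smooth adaptive boosting and application to agnostic learning. *J. Mach. Learn. Res.* **4**, 2003.
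9. W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* **36**, 1965.
10. T. Holenstein. Key agreement from weak bit agreement. *Proc. STOC*, 2005.
11. R. Impagliazzo. Hard-core distributions for somewhat hard problems. *Proc. FOCS*, 1995.
12. M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM J. Comput.* **22**, 1993.
13. A. Klivans and R. Servedio. Boosting and hard-core sets. *Proc. FOCS*, 1999.
14. P. Long and R. Servedio. Martingale boosting. *Proc. COLT*, 2005.
15. C.-J. Lu, S.-C. Tsai and H.-L. Wu. Complexity of hard-core set proofs. *Computational Complexity* **20**, 2011.
16. R. Schapire. Drifting games. *Machine Learning* **43**, 2001.
17. R. Servedio. Smooth boosting and learning with malicious noise. *Proc. COLT*, 2001; *J. Mach. Learn. Res.* **4**, 2003.
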